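# The Price of Pooling Folds in Rank-Sum Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The rank-sum method of Cai (2023) builds model confidence sets without moment conditions. Its theory is given for one sample split, while its $V$-fold version ranks the losses of all folds together. We show that this pooling loses information that no recalibration can recover. Fix $V$ and take $N$ observations. Compare an untrained benchmark, whose loss has a continuous distribution, with $M-1$ trained models that move each loss by at most $\delta$ on the benchmark's percentile scale. For $C\log N/N\le\delta\le1/4$ and $2\le M\le e^N$, the smallest detectable rank-sum gap is of order $\delta\sqrt{\log M/N}$ when fold labels are kept. Without the labels it is of order $\delta\sqrt{\log M/N}+\sqrt{\delta/N}$. We also construct a sequence of two-model problems in which both learners are uniformly stable and their loss difference does not depend on the training data. When the bootstrap uses the full U-statistic variance, every fold on its own selects only the better model, but the $V$-fold method selects only the worse one, with probability tending to one.

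*Key words and phrases:* Cross-validation; Minimax lower bound; Model confidence set; Rank-sum statistic.

## 1 Introduction

Cross-validation is often used to choose among models that are almost the same, such as fits at neighboring values of a tuning parameter. Such comparisons can be very precise. The models are evaluated on the same observations, so most of the noise in their losses cancels. Cross-validation with confidence (Lei, 2020) uses this cancellation to build a confidence set for the best model from mean loss differences.

For heavy-tailed losses, Cai (2023) replaced means by rank-sums, in a method called RSR. The coverage theorem of that paper concerns a single split and places no condition on the learners. Its experiments use a $V$-fold version, which puts all out-of-fold losses in one table and compares every row with every other row. The paper expects the $V$-fold theory to follow from the stability arguments of Austern and Zhou (2020) and Kissel and Lei (2022), and leaves it to future work.

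For mean losses, stability of the loss difference is the key condition. Bayle et al. (2020) proved a central limit theorem under it, and Bayle, Janson and Mackey (2025) showed that two stable learners can have an unstable difference. For ranks, pooling is known to bias the cross-validated AUC (Parker et al., 2007; Forman and Scholz, 2010; Airola et al., 2011). The usual remedies are to compare only within folds, as in the rank-sum test of Chen and Lei (2026), or to hold out both members of each pair (Airola et al., 2011; Escanciano and Terschuur, 2022). These works study particular statistics. They leave open whether a different bootstrap or a bias correction could repair the pooled comparison.

In this paper we show that no such repair exists in the worst case. For a fixed number of folds and an untrained benchmark, we find the minimax separation rate with and without fold labels (Theorem 2.1). For two models within $\delta\gtrsim\log N/N$ of each other in percentile, dropping the labels has the same effect on the rate as reducing the sample size from $N$ to $\delta N$. We also find how much mean-square stability removes this loss (Theorem 2.2). Finally, we show that stability of the loss difference does not protect $V$-fold RSR. Calibrated with the covariance used in its theory, its coverage can tend to zero even when the difference does not depend on training at all (Theorem 2.3).

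The main tool is a construction that may be useful for other pooled statistics (Theorem 3.1). It gives a pooled table that is close in total variation to an i.i.d. table from untrained models whose ranking is reversed. Matching Poisson mixtures is a familiar route to lower bounds; see Wu and Yang (2016). The new step is to show that the dependence created by cross-validation can itself be written as such a mixture. The closest lower bound we know is in the preprint *One More Fit* (2027), which uses nearly identical loss tables to limit variance estimation for mean differences. Nachum et al. (2026) give lower bounds on the mean squared error of cross-validated risks. Neither concerns ranks, and the extra term $\sqrt{\delta/N}$ found here does not arise for means.

## 2 Methodology

### 2.1 Preliminary

Fix $V\ge2$. Let $Z_1,\dots,Z_N$ be i.i.d. from $P$, with $N=Vn$, and split the indices into folds $\mathcal I_1,\dots,\mathcal I_V$ of size $n$. Write $D_{-v}$ for the data outside fold $v$.

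Each candidate $j=1,\dots,M$ is a deterministic learning rule, symmetric in its training observations. Let $\ell_j^D(z)$ be its loss at $z$ after training on $D$. The candidate is *untrained* if $\ell_j^D$ does not depend on $D$. An *instance* consists of $P$ and the $M$ rules.

With $Z,Z'$ independent new draws from $P$, the rank-sum criterion is
$$
\mu^{(v)}_{m,j}=\mathbb P\{\ell_m^{D_{-v}}(Z)<\ell_j^{D_{-v}}(Z')\mid D_{-v}\}-\tfrac12,\qquad \mu_{m,j}=\frac1V\sum_{v=1}^V\mu_{m,j}^{(v)}.
$$
Model $m$ is optimal if $\min_{j\ne m}\mu_{m,j}\ge0$.

For $i\in\mathcal I_v$, put $L_{ij}=\ell_j^{D_{-v}}(Z_i)$. The *pooled table* $\mathcal T$ is the unordered collection of the $N$ rows $(L_{i1},\dots,L_{iM})$. A possibly randomized test is *fold-blind* if it uses only $\mathcal T$. It is *fold-aware* if it may also use the fold of each row.

### 2.2 Rank-sum model selection

For an index set $\mathcal J$, let $\xi_{m,j}^{(k,l)}=\mathbb I\{L_{km}<L_{lj}\}-1/2$ and
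$$
\hat\mu_{m,j}=\frac1{|\mathcal J|^2}\sum_{k,l\in\mathcal J}\xi_{m,j}^{(k,l)},\qquad
\hat\Gamma_{m,j}=\frac1{|\mathcal J|}\sum_{k\in\mathcal J}\Big\{\frac1{|\mathcal J|}\sum_{l\in\mathcal J}\big(\xi_{m,j}^{(k,l)}+\xi_{m,j}^{(l,k)}\big)-2\hat\mu_{m,j}\Big\}^2. \tag{1}
$$
Sample-splitting RSR takes $\mathcal J$ to be one fold. The $V$-fold version takes all $N$ indices and is therefore fold-blind.

With two models, and ignoring Monte Carlo error, the multiplier bootstrap gives model $m$ the $p$-value $\Phi(|\mathcal J|^{1/2}\hat\mu_{m,j}/\hat\Gamma_{m,j}^{1/2})$. This is read as $\mathbb I\{\hat\mu_{m,j}>0\}$ if $\hat\Gamma_{m,j}=0$. The confidence set contains the models whose $p$-value is at least $\alpha$.

**Remark 1.** The variance in (1) is the one used in the proofs of Cai (2023). The algorithm displayed there attaches multipliers only to the centered averages over $l$ of $\xi^{(k,l)}_{m,j}$. That variant can fail on a single split. Let the loss of model 1 lie in $(1,2)$, and let that of model 2 lie in $(0,1)$ or $(2,3)$ with equal probability. Then $\mu_{1,2}=0$ and the centered averages all vanish, so model 1 is excluded with probability at least $1/2$. We therefore use (1) in Theorem 2.3. The lower bounds in Theorems 2.1 and 2.2 cover both variants.

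### 2.3 Minimax rates with and without fold labels

Suppose that model 1 is an untrained benchmark whose loss has a continuous distribution function $G$. Define the percentile losses
$$
U(z)=G(\ell_1(z)),\qquad W_j^D(z)=G(\ell_j^D(z)).
$$
Then $U(Z)$ is uniform and $\mu^{(v)}_{1,j}=\int(W_j^{D_{-v}}-U)\,dP$. The benchmark is the same in every fold, so within-fold and across-fold comparisons have the same population target.

Let $\mathcal P_M(\delta)$ be the class of such instances with
$$
|W_j^D(z)-U(z)|\le\delta\quad\text{for all }j,D,z.
$$
This class imposes no moment, density or stability condition. A test may depend on the class, but it does not know the instance, and in particular it does not know $G$.

A test $\phi$ excludes model 1 when $\phi=1$. It has *resolution* $\Delta$ on a class if, for every instance in the class,
$$
\mathbb P\Big(\phi=1,\ \min_{j\ne1}\mu_{1,j}\ge0\Big)\le\alpha,\qquad
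\mathbb P\Big(\phi=0,\ \min_{j\ne1}\mu_{1,j}\le-\Delta\Big)\le\alpha. \tag{2}
$$
Let $\Delta_{\rm aware}$ and $\Delta_{\rm blind}$ be the infima of the resolutions of fold-aware and fold-blind tests. In the next two theorems $\alpha\in(0,1/2)$, and all constants, including those implied by $\asymp$, depend only on $V$ and $\alpha$.

**Theorem 2.1.** *There is a constant $C_0$ such that, if $C_0\log N/N\le\delta\le1/4$ and $2\le M\le e^N$, then on $\mathcal P_M(\delta)$,*
$$
\Delta_{\rm aware}\asymp\delta\sqrt{\frac{\log M}{N}},\qquad
\Delta_{\rm blind}\asymp\delta\sqrt{\frac{\log M}{N}}+\sqrt{\frac{\delta}{N}}.
$$

Thus pooling costs as much as enlarging the list of candidates to $e^{1/\delta}$ models. The two rates can differ by a factor of order $\sqrt{N/\log N}$. The first is attained by averaging the within-fold rank-sums. The second is attained by the pooled statistic in (1), with a threshold of that order.

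The next result accounts for stability. Let $D$ be a training sample of size $N-n$, and let $D'$ replace one of its observations by an independent copy. Let $\mathcal P_2(\delta,\tau)$ consist of the instances in $\mathcal P_2(\delta)$ with
$$
N\,\mathbb E\{W_2^D(Z)-W_2^{D'}(Z)\}^2\le\tau^2 .
$$

**Theorem 2.2.** *There is a constant $C_0$ such that, if $C_0\log N/N\le\tau\le\delta\le1/4$, then on $\mathcal P_2(\delta,\tau)$,*
$$
\Delta_{\rm aware}\asymp\frac{\delta}{\sqrt N},\qquad \Delta_{\rm blind}\asymp\frac{\delta+\sqrt\tau}{\sqrt N}.
$$

In this range, pooling preserves the rate exactly when $\tau=O(\delta^2)$. By comparison, for mean differences with standard deviation of order $\delta$, the stability condition of Bayle et al. (2020) asks only for $\tau=o(\delta)$.

### 2.4 Inconsistency of the $V$-fold algorithm

The bootstrap does not widen its threshold to allow for pooling, and the consequence can be a complete reversal. In the next theorem both models are trained.

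**Theorem 2.3.** *Fix $V\ge2$ and $\alpha\in(0,1)$. Let $\delta_N\to0$ and $N\delta_N/\log N\to\infty$. There is a sequence of two-model instances, indexed by $N$, with the following properties.*

*(a) The difference $\ell_2^D(z)-\ell_1^D(z)$ does not depend on $D$.*

*(b) Replacing one training observation changes either loss, at every $z$, by at most $\sqrt{\delta_N/N}$.*

*(c) With probability tending to one, $\mu_{1,2}^{(v)}>0$ for every $v$, sample-splitting RSR returns $\{1\}$ on every fold, and $V$-fold RSR returns $\{2\}$. Both procedures are calibrated by (1).*

By (a), the loss differences in the table are exactly i.i.d. Every stability condition on loss differences therefore holds trivially, including those in Proposition 4.2 of Kissel and Lei (2022). With $\delta_N=(\log N)^2/N$, the bound in (b) is $\log N/N$, within a logarithm of the usual parametric order.

## 3 Pooled Tables That Imitate Independent Samples

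All three theorems rest on the following result. For a prior $\Pi_a$ on instances, $\mathbb P_a$ denotes the law obtained by drawing an instance and then the data.

**Theorem 3.1.** *For $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $V$ and $\varepsilon$, such that the following holds whenever $C\log N/N\le\tau\le1/4$. There are priors $\Pi_0,\Pi_1$ on $\mathcal P_2(\tau,\tau)$, with both models untrained under $\Pi_1$, such that:*

*(a) The laws of $\mathcal T$ under $\mathbb P_0$ and $\mathbb P_1$ are within $\varepsilon$ in total variation.*

*(b) The two priors rank the models in opposite ways:*
$$
\mathbb P_0\Big(\min_v\mu_{1,2}^{(v)}\ge c\sqrt{\tau/N}\Big)\ge1-\varepsilon,\qquad
\mathbb P_1\Big(\mu_{1,2}\le-c\sqrt{\tau/N}\Big)\ge1-\varepsilon.
$$

*(c) In each instance drawn from $\Pi_0$, losses of distinct observations are almost surely not tied. Model 1 can be modified so that $\ell_2^D-\ell_1^D$ is free of $D$, and replacing one training observation changes either loss by at most $\sqrt{\tau/N}$. Almost surely, the modification changes no comparison between a loss of model 1 and a loss of model 2.*

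The idea is as follows. A small change in a loss matters to the rank-sum in proportion to the number of losses nearby. In a pooled table, a fraction $1-1/V$ of the rows come from the model's own training set. A learner can therefore gain by lowering its losses where the training losses happen to be crowded. Without fold labels, a chance crowd in the other folds looks like a real bump in the loss density.

## 4 An Explicit Example

The constants in Theorem 3.1 are very small, but the bias itself is visible in a simple case. Let $\ell_1(Z)$ be uniform on $[0,1]$, and divide this interval into $K$ equal bins. In a given bin, let $n_L$ and $n_R$ count the benchmark losses of the training set in its left and right halves.

Model 2 rounds the benchmark loss to the midpoint of the bin if $n_L<n_R$, and to the nearer endpoint otherwise. Both roundings preserve the mean. Hence $\mu_{1,2}^{(v)}=0$ for every training set, and the instance lies in $\mathcal P_2(\delta)$ with $\delta=1/(2K)$.

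Pairs within a fold contribute zero to $\mathbb E\hat\mu_{1,2}$. Now take a test loss in a given bin. The expected number of training losses in that bin lying below its rounded value is
$$
\min\Big\{n_L,\frac{n_L+n_R}2\Big\}=\frac{n_L+n_R}{2}-\frac{(n_R-n_L)_+}{2}.
$$
Summing over the table gives
$$
\mathbb E\hat\mu_{1,2}=-\frac{\mathbb E|n_R-n_L|}{4N}\sim-\sqrt{\frac{(1-1/V)\,\delta}{4\pi N}}\qquad\text{as }N\delta\to\infty .
$$
For $V=5$ and $\delta=0.01$, the bias is about $2.5$ times the scale $\delta/\sqrt N$ of the fold-aware rate.

## 5 Discussion

For close models, fold labels carry information that cannot be recovered from the losses alone. The practical remedy is to compute rank-sums within folds and then combine them. This needs no additional fits, and with a threshold based on $\delta$ it attains the fold-aware rate in Theorem 2.1.

Our results are worst-case statements. The hard instances change with $N$ and use learners built for the purpose. They do not show that $V$-fold RSR fails for the Huber regressions studied by Cai (2023), or when the rank-sum variance stays bounded away from zero. It remains open how the rates depend on a growing $V$, and how large the effect is for standard learners.

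## Appendix A. Proofs

The constants $c,C$ may change from line to line, and $c_V,C_V$ depend only on $V$. A condition $C_0\log N/N\le1/4$ with $C_0$ large forces $N$ to be large, and we use this freely.

Write $U_k=U(Z_k)$ and $W_{lj}=G(L_{lj})$. Almost surely $G$ is not flat immediately to the right of any $L_{k1}$. Hence $\mathbb I\{L_{k1}<L_{lj}\}=\mathbb I\{U_k<W_{lj}\}$ for all $k,l,j$.

### A.1 Technical Lemmas

**Lemma A.1.** *Let $(U_k,W_k)$, $k\le n$, be i.i.d., with $U_k$ uniform on $[0,1]$ and $|W_k-U_k|\le\delta$. Suppose $n\ge2$ and $(n-1)\delta\ge5\log n$. Put*
$$
S=\frac1{n(n-1)}\sum_{k\ne l}\mathbb I\{U_k<W_l\}-\frac12 .
$$
*Let $\mathcal E$ be the event that each $U_l$ has at most $4(n-1)\delta$ other $U_k$ within distance $\delta$. Then $\mathbb P(\mathcal E^c)\le n^{-2}$, and for $x>0$,*
$$
\mathbb P\big(\mathcal E,\ |S-\mathbb ES|>(1+x)\delta/\sqrt n\big)\le2e^{-x^2/128}.
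$$

*Proof.* The Chernoff bound gives $\mathbb P(\mathcal E^c)\le ne^{-2(n-1)\delta/3}\le n^{-2}$.

Almost surely, $S$ is the average over $k\ne l$ of $\mathbb I\{U_k<W_l\}-\mathbb I\{U_k<U_l\}$. This term vanishes unless $|U_k-U_l|\le\delta$. On $\mathcal E$, each index thus occurs in at most $8(n-1)\delta$ nonzero terms. So the average, restricted to $\mathcal E$, is $16\delta/n$-Lipschitz in Hamming distance.

As in Combes (2015), extend it to a function $\tilde S$ on all samples, with the same Lipschitz constant and with values in $[-1,1]$. Then $|\mathbb E\tilde S-\mathbb ES|\le2n^{-2}\le\delta/\sqrt n$. The bounded difference inequality applied to $\tilde S$ finishes the proof. ∎

**Lemma A.2.** *Let $\mathbb G(x)=n^{-1}\#\{k:U_k<x\}-x$ for $n$ independent uniform variables. For fixed $x\in[0,1]$ and $h>0$,*
$$
\mathbb E\sup_{y\in[0,1],\,|y-x|\le h}|\mathbb G(y)-\mathbb G(x)|^2\le 20h/n .
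$$

*Proof.* Let $I=[x-h,x+h]\cap[0,1]$ contain $\nu$ sample points. Let $\Lambda$ be the Kolmogorov distance between their empirical law and the uniform law on $I$. Each increment is at most $|\nu/n-|I||+2\nu\Lambda/n$ in absolute value.

The inequality $\mathbb P(\Lambda>t\mid\nu)\le2e^{-2\nu t^2}$ of Massart (1990) gives $\mathbb E(\nu^2\Lambda^2\mid\nu)\le\nu$. The second moment is therefore at most $2|I|/n+8|I|/n\le 20h/n$. ∎

The next lemma is the core of the lower bound. A Poisson count is split among the folds, and a noisy residue of each part is revealed. The lemma says that the residues could almost as well have been drawn before the count.

**Lemma A.3.** *Let $Q\ge2$ be an integer and $\lambda=V^2Q^2$. Let $r$ have the Gamma$(\lambda,1)$ density $g$. Given $r$, draw independent $x_v\sim{\rm Poi}(r/V)$ and $h_v\sim{\rm Poi}(11\lambda/V)$ for $v\le V$. Put*
$$
x=\sum_vx_v,\qquad y=(x_v+h_v \bmod Q)_{v\le V},\qquad t_v(y)=-\sin\Big(\frac{2\pi}Q\sum_{u\ne v}y_u\Big).
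$$

*(a) There is a triple $(s,y',x')$, with $s\sim g$ and $x'\mid(s,y')\sim{\rm Poi}(s)$, such that the laws of $(x,y)$ and $(x',y')$ are within $\eta=Q^V(2/e)^\lambda$ in total variation.*

*(b) The number $\kappa=-\mathbb E\{t_v(y)(r-\lambda)\}$ satisfies $c_V\sqrt\lambda\le\kappa\le\sqrt\lambda$ for all $Q\ge Q_0(V)$.*

*Proof.* (a) Represent $k\in\mathbb Z_Q^V$ by integers with $|k_v|\le Q/2$. Define
$$
\chi_k(y)=e^{-2\pi\mathrm i\,k\cdot y/Q},\qquad z_k=\frac1V\sum_ve^{2\pi\mathrm ik_v/Q},\qquad d_k=1-\operatorname{Re}z_k .
$$
The mass function of $x$ is $q(x)=\Gamma(\lambda+x)2^{-\lambda-x}/\{\Gamma(\lambda)x!\}$. Given $x$, the vector $(x_v)$ is multinomial with equal probabilities. Fourier inversion gives
$$
\mathbb P(x,y)=Q^{-V}\sum_k\chi_k(y)\,q(x)z_k^xe^{11\lambda(z_k-1)}. \tag{3}
$$

Let $\mathcal K=\{k\ne0:d_k\le1/8\}$. For $k\in\mathcal K\cup\{0\}$, set
$$
\rho_k(s)=z_k^{-\lambda}\exp\{2s(1-1/z_k)+11\lambda(z_k-1)\}.
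$$
When $\operatorname{Re}z>0$, we have $\int_0^\infty s^{\lambda+x-1}e^{-2s/z}ds=\Gamma(\lambda+x)(z/2)^{\lambda+x}$. Therefore
$$
q(x)z_k^xe^{11\lambda(z_k-1)}=\int_0^\infty\frac{e^{-s}s^x}{x!}\,g(s)\rho_k(s)\,ds. \tag{4}
$$

For $k\in\mathcal K$, we have $|z_k|\ge1-d_k\ge e^{-2d_k}$. Since $|z_k|\le1$, we also have $\operatorname{Re}(1/z_k)\ge\operatorname{Re}z_k$. Hence
$$
|\rho_k(s)|\le\exp\{d_k(2s-9\lambda)\}. \tag{5}
$$
The inequality $1-\cos2\pi u\ge8u^2$ for $|u|\le1/2$ gives $\lambda d_k\ge8V\sum_vk_v^2$. So for $s\le4\lambda$,
$$
\sum_{k\in\mathcal K}|\rho_k(s)|\le\sum_{k\ne0}e^{-\lambda d_k}\le(1+3e^{-8V})^V-1<1. \tag{6}
$$

Now define
$$
\pi(s,y)=Q^{-V}g(s)\Big[1+\mathbb I\{s\le4\lambda\}\sum_{k\in\mathcal K}\chi_k(y)\rho_k(s)\Big].
$$
This function is real, because the terms for $k$ and $-k$ are conjugate. It is nonnegative by (6), and its sum over $y$ is $g(s)$. It is thus a probability density. Draw $(s,y')$ from it, and then draw $x'\sim{\rm Poi}(s)$.

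By (3) and (4), the mass functions of $(x,y)$ and $(x',y')$ differ only through two kinds of terms.

- A frequency with $d_k>1/8$ contributes at most $e^{-11\lambda/8}\le(2/e)^\lambda$ to the $\ell^1$ distance.
- For $k\in\mathcal K$, the range $s>4\lambda$ in (4) contributes, by (5), at most
$$
\int_{4\lambda}^\infty g(s)e^{s/4}ds\le e^{-\lambda}\int_0^\infty g(s)e^{s/2}ds=(2/e)^\lambda .
$$

There are $Q^V$ frequencies, which proves (a).

(b) The upper bound follows from Cauchy–Schwarz and $\operatorname{Var}(r)=\lambda$.

Given $r$, the sum $\sum_{u\ne v}(x_u+h_u)$ is Poisson with mean $(1-1/V)(r+11\lambda)$. With $a=(1-1/V)(e^{2\pi\mathrm i/Q}-1)$, this gives
$$
\kappa=\operatorname{Im}\mathbb E\{(r-\lambda)e^{a(r+11\lambda)}\}=\operatorname{Im}\{\lambda a(1-a)^{-\lambda-1}e^{11\lambda a}\}.
$$
As $Q\to\infty$,
$$
\lambda a=2\pi\mathrm iV(V-1)Q-2\pi^2V(V-1)+o(1),\qquad \lambda a^2\to-4\pi^2(V-1)^2,
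$$
and $(1-a)^{-\lambda-1}=\exp\{\lambda a+\lambda a^2/2+o(1)\}$. Since $V(V-1)Q$ is an integer,
$$
\kappa/Q\to2\pi V(V-1)\exp\{-24\pi^2V(V-1)-2\pi^2(V-1)^2\}>0 .
$$
As $\sqrt\lambda=VQ$, this proves (b). ∎

### A.2 Proof of Theorem 2.1

Suppose that we have estimates of all the $\mu_{1,j}$ whose errors are at most $\Delta/3$, with probability at least $1-\alpha$. The test that rejects when the smallest estimate is below $-\Delta/2$ then satisfies (2). So for the upper bounds it suffices to bound estimation errors.

**Step 1: Fold-aware upper bound.** Let $S_{v,j}$ be the statistic of Lemma A.1 for model $j$ on fold $v$. Given $D_{-v}$, its mean is $\mu_{1,j}^{(v)}$. The event $\mathcal E$ does not depend on $j$.

Take $x^2=128\log(4VM/\alpha)$ and apply a union bound. Outside an event of probability $\alpha/2+Vn^{-2}\le\alpha$,
$$
\max_{v,j}|S_{v,j}-\mu_{1,j}^{(v)}|\le C\delta\sqrt{\log M/N}.
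$$
Now average over $v$.

**Step 2: Fold-blind upper bound.** Let $\mathbb G$ be the process of Lemma A.2 for all $N$ variables $U_k$. The pooled statistic satisfies
$$
\hat\mu_{1,j}=\frac1N\sum_l(W_{lj}-U_l)+\frac1N\sum_l\{\mathbb G(W_{lj})-\mathbb G(U_l)\}-\frac1{2N}. \tag{7}
$$
Apply Hoeffding's inequality within each fold, conditionally on the other folds. With probability at least $1-\alpha/2$, the first average is within $C\delta\sqrt{\log M/N}$ of $\mu_{1,j}$ for every $j$.

For every $j$, the second average is at most
$$
R=\frac1N\sum_l\sup_{|y-U_l|\le\delta}|\mathbb G(y)-\mathbb G(U_l)|
$$
in absolute value. Observation $l$ contributes at most $1/N$ to the $l$th supremum. Removing it and applying Lemma A.2 to the others gives $\mathbb ER\le\sqrt{20\delta/N}+1/N$. Markov's inequality and $\delta\ge1/N$ complete the bound.

**Step 3: Lower bound for all tests.** Let $\varepsilon=(1-2\alpha)/4$. Let $Z$ consist of a uniform variable $U$ and independent signs $e_2,\dots,e_M$. Take the untrained losses
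$$
\ell_1=U,\qquad \ell_j=U+\delta e_j\,\mathbb I\{\delta\le U\le1-\delta\}.
$$
If all signs are fair, then every $\mu_{1,j}$ is zero. In alternative $j$, give $e_j$ the mean $-\theta$, where $\theta=\varepsilon\sqrt{\log M/N}$. Then $\mu_{1,j}\le-\delta\theta/2$.

The chi-squared divergence of the uniform mixture of these alternatives from the null is
$$
\frac{(1+\theta^2)^N-1}{M-1}\le\frac{M^{\varepsilon^2}-1}{M-1}\le\varepsilon^2 .
$$
The two error probabilities of any test therefore sum to at least $1-\varepsilon>2\alpha$. So no test has resolution $\delta\theta/2$.

**Step 4: Lower bound for fold-blind tests.** Apply Theorem 3.1 with the same $\varepsilon$ and with $\tau=\delta$. Let models $3,\dots,M$ be copies of model 2.

By part (b), a fold-blind test with resolution $c\sqrt{\delta/N}$ would have $\mathbb P_0(\phi=1)+\mathbb P_1(\phi=0)\le2\alpha+2\varepsilon$. By part (a), this sum is at least $1-\varepsilon$. This contradicts the choice of $\varepsilon$. Together with Step 3, it proves the theorem. ∎

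### A.3 Proof of Theorem 2.2

Steps 1 and 3 of Section A.2 give the fold-aware rate, because the instances in Step 3 are untrained. Step 4, applied with $\tau$ in place of $\delta$, gives the remaining lower bound, because $\mathcal P_2(\tau,\tau)\subset\mathcal P_2(\delta,\tau)$.

It remains to bound the error of the pooled statistic. Let $\hat G_u(x)=n^{-1}\#\{k\in\mathcal I_u:U_k<x\}$ and $\mathbb G_u(x)=\hat G_u(x)-x$. Write $W_v=W_2^{D_{-v}}$. By (7),
$$
\hat\mu_{1,2}+\frac1{2N}=\frac1{V^2}\sum_{u,v}T_{uv},\qquad T_{uv}=\frac1n\sum_{l\in\mathcal I_v}\{\hat G_u(W_v(Z_l))-\hat G_u(U_l)\}.
$$
The term $T_{vv}$ is within $2/n$ of $S_{v,2}$, which Lemma A.1 controls.

Let $u\ne v$. Given $D_{-v}$, the summands of $T_{uv}$ are i.i.d. Each is bounded by the fraction of fold $u$ within $\delta$ of $U_l$. This fraction has second moment at most $4\delta^2+2\delta/n\le6\delta^2$. Thus $T_{uv}$ is within $\delta\sqrt{6/n}$ in $L^2$ of its conditional mean.

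With $\bar W(z)=\mathbb EW_2^D(z)$, that conditional mean equals
$$
\mu_{1,2}^{(v)}+\int\{\mathbb G_u(\bar W)-\mathbb G_u(U)\}\,dP+\int\{\mathbb G_u(W_v)-\mathbb G_u(\bar W)\}\,dP. \tag{8}
$$
The first integral is a centered average of $\psi(U_k)$ over $k\in\mathcal I_u$, where $\psi(x)=P(x<\bar W)-P(x<U)$. Since $|\psi|\le\delta$, its $L^2$ norm is at most $\delta/\sqrt n$.

For the second integral, define
$$
\Omega(x)=\sup_{y\in[0,1]}\frac{|\mathbb G_u(y)-\mathbb G_u(x)|}{1+|y-x|/\tau}.
$$
Splitting the supremum at the distances $2^i\tau$ and using Lemma A.2 gives
$$
\mathbb E\,\Omega(x)^2\le\sum_{i\ge0}4^{1-i}\cdot\frac{20\cdot2^i\tau}{n}=\frac{160\tau}{n}.
$$
The Efron–Stein inequality gives $\mathbb E\int(W_v-\bar W)^2dP\le\tau^2$. The integrand is at most $\Omega(\bar W)(1+|W_v-\bar W|/\tau)$ in absolute value, and $\bar W$ is not random. By Cauchy–Schwarz, the second integral in (8) has $L^1$ norm at most $2\sqrt{160\tau/n}$.

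Markov's inequality and $\tau\ge1/N$ now give $|\hat\mu_{1,2}-\mu_{1,2}|\le C(\delta+\sqrt\tau)/\sqrt N$ with probability at least $1-\alpha$. ∎

### A.4 Proof of Theorem 2.3

Apply Theorem 3.1 with $\tau=\delta_N$ and $\varepsilon=\varepsilon_N$. Since $\delta_N\to0$ and $N\delta_N/\log N\to\infty$, we can let $\varepsilon_N\to0$ so slowly that the theorem applies for large $N$, and that $\Delta_N=c(\varepsilon_N)\sqrt{\delta_N/N}$ satisfies
$$
\delta_N/\sqrt N+1/N=o(\Delta_N). \tag{9}
$$
On any index set $\mathcal J$, the statistic $\hat\mu_{1,2}$ is within $1/|\mathcal J|$ of the statistic in Lemma A.1.

**Step 1: The signs of the statistics.** Given an instance from $\Pi_1$, the $N$ rows are i.i.d. Lemma A.1, Theorem 3.1(b) and (9) show that the pooled $\hat\mu_{1,2}$ is at most $-\Delta_N/2$ with $\mathbb P_1$-probability tending to one. By Theorem 3.1(a), the same holds under $\mathbb P_0$.

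Under $\mathbb P_0$, apply Lemma A.1 to each fold, conditionally on the instance and the other folds. With probability tending to one, every $\mu_{1,2}^{(v)}$ is at least $\Delta_N$, and every single-fold statistic is at least $\Delta_N/2$.

**Step 2: The bootstrap.** The sum $\xi_{1,2}^{(k,l)}+\xi_{1,2}^{(l,k)}$ vanishes when $|U_k-U_l|>\delta_N$. On the event $\mathcal E$ for $\mathcal J$, its average over $l$ is therefore at most $5\delta_N$ in absolute value. Since $\hat\Gamma_{1,2}$ is the empirical variance of these averages, $\hat\Gamma_{1,2}\le25\delta_N^2$.

Distinct observations are not tied, so $\xi_{2,1}^{(k,l)}=-\xi_{1,2}^{(l,k)}$ for $k\ne l$. Thus $\hat\Gamma_{2,1}\le25\delta_N^2$ on $\mathcal E$, and $|\hat\mu_{2,1}+\hat\mu_{1,2}|\le1/|\mathcal J|$.

By (9), the pair of $p$-values tends in probability to $(1,0)$ on every fold, and to $(0,1)$ on the pooled table.

**Step 3: A single instance.** The event in Theorem 2.3(c) has $\mathbb P_0$-probability tending to one. For each $N$, choose an instance under which its probability is at least the $\Pi_0$-average. Then modify model 1 as in Theorem 3.1(c). This gives properties (a) and (b), and changes neither the statistics in (1) nor the targets. ∎

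### A.5 Proof of Theorem 3.1

**Preliminaries.** Let $w=\varepsilon/(100V)$. For a constant $c_0\le1/(6V^2)$ to be fixed in Step 4, put
$$
Q=\lfloor\sqrt{c_0\tau N}/V\rfloor,\qquad\lambda=V^2Q^2,\qquad p=\lambda/N,\qquad K=\lfloor w/p\rfloor .
$$
The constant $C$ in the theorem is chosen after $c_0$. When it is large enough,
$$
Q\ge\max\{2,Q_0(V)\},\qquad c_0\tau/4\le p\le c_0\tau,\qquad e^{-\lambda}\le\eta\le N^{-2}.
$$
Also $K\le N$. In the notation of Lemma A.3, define
$$
\gamma=-\frac{3\kappa}{3+2\,\mathbb Et_v(y)}.
$$
This does not depend on $v$, and $|\gamma|\le3\sqrt\lambda\le\lambda$.

**Step 1: The instances.** For $b=1,\dots,K$, cell $b$ is the interval $[o_b,o_b+3p]$, where $o_b=3p(b-1)$. All cells lie in $[0,1/2]$.

An observation consists of four independent parts: a type, a uniform variable $\zeta\in[0,1]$, a fair sign, and a uniform label $J\in\{1,\dots,V\}$. Given $r_b\in[0,4\lambda]$ and $\vartheta_b\in[-1,1]$, put $d=(1+\zeta+\vartheta_b)/3\in[0,1]$. The types and losses are as follows.

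| Type | Probability | $\ell_1$ | $\ell_2$ |
|---|---|---|---|
| left, cell $b$ | $(\lambda+\gamma)/N$ | $o_b+p\zeta$ | $\ell_1$ |
| mover, cell $b$ | $\lambda/N$ | $o_b+p+p\zeta$ | $o_b+2p+pd$ for sign $+$; $\ o_b+p-pd$ for sign $-$ |
| right, cell $b$ | $r_b/N$ | $o_b+2p+p\zeta$ | $\ell_1$ |
| hidden, cell $b$ | $11\lambda/N$ | $(1+\zeta)/2$ | $\ell_1$ |
| background | the rest | $(1+\zeta)/2$ | $\ell_1$ |

The types other than background have total probability at most $18Kp\le18w$. To obtain a regression problem, take the observation as the covariate, let the response be zero, and use absolute loss with predictions $\ell_1$ and $\ell_2$.

Under $\Pi_0$, the $r_b$ are i.i.d. with density $g$, conditioned on $\max_br_b\le4\lambda$. Model 2 counts the training observations of type right or hidden in cell $b$. If there are $n_b$ of them, it uses $\vartheta_b=-\sin(2\pi n_b/Q)$.

Under $\Pi_1$, draw i.i.d. pairs $(s_b,y_b')$ as in Lemma A.3(a), conditioned on $\max_bs_b\le4\lambda$, and set $r_b=s_b$. Model 2 is untrained. At an observation with label $J$, it uses $\vartheta_b=t_J(y_b')$.

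**Step 2: Membership in $\mathcal P_2(\tau,\tau)$.** The density of $\ell_1$ is at most 4, and $|\ell_2-\ell_1|\le2p$. Hence $|W_2^D-U|\le8p\le\tau$.

Under $\Pi_0$, replacing one training observation changes at most two of the $n_b$, each by one. It changes $\ell_2$ only on a set of probability at most $2p$, and there by at most
$$
\frac{2\pi p}{3Q}=\frac{2\pi V}3\sqrt{\frac pN}\le\sqrt{\frac\tau N}. \tag{10}
$$
Therefore
$$
N\,\mathbb E(W_2^D-W_2^{D'})^2\le16\cdot2p\cdot(2\pi V/3)^2p\le(12Vp)^2\le\tau^2 .
$$
Under $\Pi_1$, the left side is zero.

**Step 3: Proof of (a).** Under $\Pi_0$, let $y_{b,v}$ be the number of right and hidden observations of cell $b$ in fold $v$, modulo $Q$. Define the *index* of a mover to be its fold. Under $\Pi_1$, let $y_b=y_b'$, and define the index of a mover to be $J$. In both cases, a mover of cell $b$ with index $v$ is evaluated with $\vartheta_b=t_v(y_b)$.

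The *record* of the experiment lists, for each cell:

- the total number of right observations, and the vector $y_b$;
- the total number of left observations;
- the number of movers with each index.

Given the record, $\mathcal T$ has the same law under both priors. Indeed, it is generated by drawing the independent signs and variables $\zeta$, and filling the remaining rows with background losses. Hidden observations produce the same rows as background ones. It therefore suffices to compare the two laws of the record.

We pass to *ideal* experiments in two stages. First replace the multinomial counts of the non-background types by independent Poisson counts with the same means. Under $\Pi_0$ we do this in each fold. Under $\Pi_1$ we do it in the whole sample, with movers split by $J$.

The laws ${\rm Bin}(m,q)$ and ${\rm Poi}(mq)$ are within $q$ in total variation (Barbour and Hall, 1984). Given the total count, the allocation among types is the same multinomial in both cases. So this replacement costs at most $18Vw$.

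Next remove the conditioning in the priors. This costs at most $Ke^{-\lambda}$, because $\mathbb P(r>4\lambda)\le e^{-2\lambda}2^\lambda\le e^{-\lambda}$. For each prior, the joint law of the $r_b$ and the record is thus within
$$
18Vw+Ke^{-\lambda}\le\varepsilon/4 \tag{11}
$$
of its ideal version.

In the ideal experiments the cells are independent. The left and mover counts have the same law under both priors, and are independent of the remaining entries. The right count and $y_b$ are distributed as $(x,y)$ under $\Pi_0$, and as $(x',y')$ under $\Pi_1$. By Lemma A.3(a), the two ideal records are within $K\eta$. The actual records are therefore within $\varepsilon/2+K\eta\le\varepsilon$.

**Step 4: Proof of (b).** Only movers contribute to $\int(W_2^D-U)\,dP$. For a mover of cell $b$,
$$
G(\ell_2)=\begin{cases}G(o_b+2p)+d\,r_b/N,&\text{sign }+,\\ G(o_b+p)-d\,(\lambda+\gamma)/N,&\text{sign }-.\end{cases}
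$$
The mean of $G(\ell_1)$ for such a mover is $\{G(o_b+p)+G(o_b+2p)\}/2$. The mean of $d$ over $\zeta$ is $(3+2\vartheta_b)/6$. With $\bar t=V^{-1}\sum_vt_v$, we obtain
$$
\begin{aligned}
\mu_{1,2}^{(v)}&=\frac{\lambda}{12N^2}\sum_b\{3+2t_v(y_b)\}(r_b-\lambda-\gamma)&&\text{under }\Pi_0,\\
\mu_{1,2}&=\frac{\lambda}{12N^2}\sum_b\{3+2\bar t(y_b')\}(s_b-\lambda-\gamma)&&\text{under }\Pi_1.
\end{aligned}\tag{12}
$$
In each ideal experiment the summands are i.i.d., with second moment at most $25(\lambda+\gamma^2)\le250\lambda$. Under $\Pi_0$, their mean is $-2\kappa+3\kappa=\kappa$, by the choice of $\gamma$.

Under $\Pi_1$, we have $\mathbb E(x'\mid s,y')=s$. So the mean of a summand is $\mathbb Ef(x',y')$, where
$$
f(x,y)=\{3+2\bar t(y)\}(x-\lambda-\gamma).
$$
We evaluate it through $(x,y)$. Given $x$, the vector $y$ is independent of $r$, and $\mathbb E(r\mid x)=(\lambda+x)/2$. Hence
$$
\mathbb E\{\bar t(y)(x-\lambda)\}=2\,\mathbb E\{\bar t(y)(r-\lambda)\}=-2\kappa,\qquad \mathbb Ef(x,y)=-4\kappa+3\kappa=-\kappa .
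$$
Both $x$ and $x'$ have mean $\lambda$ and variance $2\lambda$. A maximal coupling and Cauchy–Schwarz give
$$
|\mathbb Ef(x',y')-\mathbb Ef(x,y)|\le2\sqrt{275\lambda\eta}\le\kappa/2
$$
for large $N$, by Lemma A.3(b). So the mean under $\Pi_1$ is at most $-\kappa/2$.

Now use Chebyshev's inequality and $\kappa\ge c_V\sqrt\lambda$. Except with ideal probability $C_V/K$, all $V$ sums in the first line of (12) are at least $K\kappa/4$. With the same bound on the exceptional probability, the sum in the second line is at most $-K\kappa/4$.

Fix $c_0$ so small that $K\ge1$ and $C_V/K\le\varepsilon/2$. By (11), the actual exceptional probabilities are at most $\varepsilon$. Finally, $Kp\ge w/2$, so the gap is at least
$$
\frac{\lambda K\kappa}{48N^2}\ge\frac{c_Vw}{96}\sqrt{\frac pN}\ge c\sqrt{\frac\tau N}.
$$

**Step 5: Proof of (c).** Given all types and signs, each loss is a nonconstant affine function of that observation's own $\zeta$. So losses of distinct observations are almost surely not tied.

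For movers, redefine $\ell_1^D=\ell_2^D-p$ when the sign is $+$, and $\ell_1^D=\ell_2^D+p$ when the sign is $-$. Leave the other types unchanged. The difference $\ell_2^D-\ell_1^D$ is now $0$, $p$ or $-p$, according to the type and sign of the test point alone. Both losses obey the bound (10).

The new loss of a mover equals $o_b+p+pd$ or $o_b+2p-pd$. Like the old one, it lies almost surely in the open middle third of its cell. No loss of model 2 ever lies there. So no comparison between the two models changes, which completes the proof. ∎
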